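\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}

\title{Large deviations for incomplete U-statistics of any order\\ with bounded kernels and small overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the tail exponent of a bounded incomplete U-statistic at deviations of fixed size. The data are independent, and the design has small overlap: the number of subsamples containing any pair of indices is small compared to the largest number containing one index, and the latter is small compared to the budget. The exponent is then approximately the least relative entropy of a product measure which moves the mean to the threshold. On bounded ranges of the normalized exponent the approximation is uniform in the order, the kernel and the sample space. For iid samples of size $n$ and symmetric kernels of order $m\to\infty$, regular designs with vanishing overlap and spectral ratio have the same exponent as the complete statistic, and no uniformly consistent estimator has a better one. Explicit designs achieve this with a budget only slightly larger in order than $n/m$, while a budget of order $n/m$ is insufficient.
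\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)$ be a vector of independent observations with law $\mu=\mu_1\otimes\dots\otimes\mu_n$, and let $\W=(W_1,\dots,W_M)$ be a \emph{design}, that is, a list of nonempty subsets of $\{1,\dots,n\}$. Given kernels $K_i$ with values in $[-1,1]$ we consider
\[
U_\W(\X)=\frac1M\sum_{i=1}^M K_i\left(\X^{W_i}\right).
\]
Suppose that the observations are iid, that every $W_i$ has $m$ elements and that all $K_i$ equal one symmetric kernel $K$. Then $U_\W$ is the incomplete U-statistic of order $m$ introduced by Blom \cite{blom}. We call this the \emph{classical setting}. If every $m$-element set is listed once we obtain the complete statistic $U$.

Maurer \cite{maurer} asked which budgets $M$ and which designs make a large estimation error exponentially unlikely. He proved a Bernstein-type inequality in which the design enters through the number $R_k$ of subsamples containing the index $k$ and the number $R_{kl}$ containing both $k$ and $l$. An upper bound, however, cannot tell whether a design is as reliable as the complete statistic. For this one needs the true exponent of the tail probability. For sums of iid variables it is given by Cram\'er's theorem.

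In this work we prove such a theorem for incomplete U-statistics, under a condition on the same numbers. Let $R=\max_kR_k$ and $N=M/R$. If $\max_{k\ne l}R_{kl}/R$ and $1/N$ are small, then
\[
-\ln\Pr\{U_\W\ge t\}\approx\inf\left\{\sum_{k=1}^nD(\xi_k\|\mu_k):\ \E_{\xi_1\otimes\dots\otimes\xi_n}[U_\W]\ge t\right\}.
\]
The approximation holds up to a small change of $t$ and an error $o(N)$, for exponents which are $O(N)$. The error does not depend on the order, the kernels or the sample space. For a regular design $N=n/m$, so for large $m$ we need much more precision than the error $o(n)$ usual in mean-field approximations.

In the classical setting this leads to an answer to the question of budget and design, for kernels of large order. A regular design which satisfies the above condition, and whose matrix $(R_{kl})$ has a relatively small second eigenvalue, has the optimal exponent for all bounded kernels and all distributions at once. There are explicit such designs for which $Mm/n$ tends to infinity arbitrarily slowly. No design with bounded $Mm/n$ has this property. For the complete statistic we also give a two-sided finite sample bound with explicit constants.

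The results on general designs concern deviations of fixed size. The overlap required by the proof is very small, and we do not compute it, so these results are uniform limit theorems rather than numerical bounds.

Section 2 fixes notation and reviews earlier work. The results are stated in Section 3 and proved in Section 4.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\x^A=(x_k)_{k\in A}$. All sample spaces are standard Borel and all functions are measurable. The integral of $g$ with respect to $\nu$ is $\nu(g)$, relative entropy is $D(\cdot\|\cdot)$, and $\nu_A$ is the marginal of $\nu$ on the coordinates in $A$. If $\xi$ is a product measure, $\xi_Ag$ is the function obtained from $g$ by integrating out the coordinates in $A$, and $\xi_kg=\xi_{\{k\}}g$. For $g$ with values in a Hilbert space, $\Var_\nu(g)=\nu(\|g-\nu(g)\|^2)$. Kernels always take values in $[-1,1]$.

In the classical setting $\mu_0$ denotes the law of one observation. For a law $\xi$ on the same space we set $\theta(\xi)=\xi^m(K)$.

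\subsection{A brief history}

Hoeffding \cite{hoeffding63} showed that the complete statistic has sub-Gaussian tails with effective sample size $\lfloor n/m\rfloor$. For arbitrary designs the inequality of Finner \cite{finner}, or the theorem of Gavinsky, Lovett, Saks and Srinivasan \cite{glss}, gives
\[
\Pr\{U_\W-\E[U_\W]\ge t\}\le\exp\left(-Nt^2/2\right).
\]
This identifies $N$ as the scale of the exponent in the worst case, but it uses nothing about the kernel except its range. Bounds which involve the variance were given by Arcones \cite{arcones} for complete statistics and by Maurer \cite{maurer} for incomplete ones. Ke \cite{ke} treats arbitrary designs of order two. Minsker \cite{minsker} and Minsker and Yao \cite{minskeryao} give deviation inequalities for complete statistics and processes of growing order. Miglioli and Awan \cite{miglioli} prove Berry--Esseen bounds for deterministic designs.

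For a fixed kernel of fixed order, the large deviations of the complete statistic are known (Eichelsbacher and L\"owe \cite{el}, Eichelsbacher and Schmock \cite{es}). Bhattacharya, Deb and Mukherjee \cite{bdm} extend this to weights derived from a convergent sequence of matrices, again for fixed order.

Variational formulas over product measures are the subject of nonlinear large deviations, initiated by Chatterjee and Dembo \cite{cd}. Basak and Mukherjee \cite{bm} prove such a formula for pair interactions on a finite alphabet, under a condition which covers regular graphs of large degree. This is the closest precursor of our Theorem \ref{thm:mgf}. The general results of Eldan \cite{eldan}, Austin \cite{austin} and Yan \cite{yan} assume that the gradient of the function has low complexity. This fails in our situation, as Remark 3 below shows.

Jain, Koehler and Risteski \cite{jkr} obtain mean-field bounds, which depend on the order and the alphabet, by conditioning on random coordinates. This device goes back to Montanari \cite{montanari} and to Raghavendra and Tan \cite{rt}. We use it too, but in the main step we condition on whole subsamples. To our knowledge no earlier result has an error $o(N)$ uniformly in the order.

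\section{Results}

We first define the relevant property of the design and the candidate for the exponent.

\begin{definition}
For a design $\W$ let $R_k=|\{i:k\in W_i\}|$ and $R_{kl}=|\{i:k,l\in W_i\}|$, and set
\[
R=\max_kR_k,\qquad N=\frac MR,\qquad \epsilon(\W)=\max_{k\ne l}\frac{R_{kl}}R+\frac1N .
\]
We call $\epsilon(\W)$ the overlap of the design. With $\inf\emptyset=\infty$ define
\[
I_\W(t)=\frac1N\inf\left\{D(\xi\|\mu):\ \xi\text{ a product measure},\ \xi(U_\W)\ge t\right\}.
\]
\end{definition}

In the notation of \cite{maurer}, $N=1/C(\W)$. The complete design has overlap at most $2m/n$. The following is our main result. The observations need not be identically distributed, the subsamples may have arbitrary sizes, and the kernels need not be symmetric or equal.

\begin{theorem}\label{thm:main}
For all $h,\delta>0$ there is $\epsilon_0>0$, depending only on $h$ and $\delta$, such that the following holds. For independent observations, kernels with values in $[-1,1]$, any design with $\epsilon(\W)\le\epsilon_0$ and all $t\in\mathbb R$,
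\[
\min\{h,I_\W(t-\delta)\}-\delta\ \le\ -\frac1N\ln\Pr\{U_\W(\X)\ge t\}\ \le\ (1+\delta)I_\W(t+\delta)+\delta .
\]
\end{theorem}

The second inequality is a standard change of measure. The first is derived from a corresponding statement about the moment generating function.

\begin{theorem}\label{thm:mgf}
For all $\lambda,\delta>0$ there is $\epsilon_0>0$, depending only on $\lambda$ and $\delta$, such that the following holds. For independent observations, kernels with values in $[-1,1]$, any design with $\epsilon(\W)\le\epsilon_0$ and $|\beta|\le\lambda$,
\[
0\le\ln\E\left[e^{\beta NU_\W(\X)}\right]-\sup_{\xi\ \mathrm{product}}\left(\beta N\xi(U_\W)-D(\xi\|\mu)\right)\le\delta N .
\]
\end{theorem}

\textbf{Remarks:} 1. Consider any sequence of sample spaces, laws, kernels and designs with $\epsilon(\W)\to0$. Suppose that $I_\W$ converges near $t$ to a function which is finite and continuous at $t$. Then $-N^{-1}\ln\Pr\{U_\W\ge t\}$ converges to the value of this function at $t$.

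2. Some condition on the $R_{kl}$ is needed. Call a design \emph{regular} if all $|W_i|=m$ and all $R_k=R$, so that $N=n/m$. Take uniform random signs and $K(x_1,\dots,x_m)=x_1\cdots x_m$ with $m\ge2$. The event $U_\W=1$ is given by $M$ homogeneous linear equations modulo 2, so for every design
\begin{equation}\label{eq:parity}
\Pr\{U_\W=1\}\ge2^{-M}.
\end{equation}
If the design is regular and $\xi_k$ has mean $b_k$, then $\xi(U_\W)\le n^{-1}\sum_kb_k^2$ and $D(\xi\|\mu)\ge\sum_kb_k^2/2$. Hence $I_\W(1/2)\ge m/4$. For disjoint subsamples, however, the normalized exponent at $t=1$ is $\ln2$.

3. In the same example, for a regular design, the discrete gradient of $NU_\W$ at $\x$ equals $\x$ whenever $U_\W(\x)=1$. If $M=o(n)$, the set of gradients thus contains $2^{n-o(n)}$ vertices of the cube. Theorem \ref{thm:mgf} applies nevertheless if the overlap is small.

\bigskip

We now turn to the classical setting, where we define
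\[
I(t)=\inf\{D(\xi\|\mu_0):\ \theta(\xi)\ge t\}.
\]
For the complete statistic exchangeability allows a direct argument with explicit constants.

\begin{theorem}\label{thm:complete}
In the classical setting let $m\le n/4$ and $0<\alpha\le1/4$. If $u=-\ln\Pr\{U(\X)\ge t\}$ is finite, then
\[
(1-\alpha)^2\,nI\left(t-\sqrt{\frac{3m}n}-\frac{m\sqrt{2u}}{\alpha n}\right)\le u\le\frac1{1-\alpha}\left(nI\left(t+\sqrt{\frac m{\alpha n}}\right)+\ln2\right).
\]
\end{theorem}

The exponent $nI$ is the best one can hope for, by an argument of Bahadur \cite{bahadur}. Let $T$ be any estimator such that $\xi^n\{|T-\theta(\xi)|>\delta\}\le\alpha$ for all $\xi$. Inequality (\ref{eq:event}) below gives
\[
-\ln\Pr\{T\ge t\}\le\frac{nI(t+\delta)+\ln2}{1-\alpha}.
\]
So, for $m=o(n)$, no uniformly consistent estimator improves on the complete statistic at the scale $n/m$. The next theorem shows that very small designs can do equally well.

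\begin{definition}
For a regular design the matrix $(R_{kl})$, with $R_{kk}=R$, has largest eigenvalue $mR$. The spectral ratio $s(\W)$ is its second largest eigenvalue divided by $mR$.
\end{definition}

\begin{theorem}\label{thm:design}
For all $h,\delta>0$ there is $\epsilon_0>0$, depending only on $h$ and $\delta$, such that the following holds. Let $\W$ be a regular design with $\epsilon(\W)+s(\W)+1/m\le\epsilon_0$. Then, in the classical setting, for every $\mu_0$, every symmetric $K$ with values in $[-1,1]$ and every $t$,
\[
\min\{h,mI(t-\delta)\}-\delta\ \le\ -\frac mn\ln\Pr\{U_\W(\X)\ge t\}\ \le\ (1+\delta)\,mI(t+\delta)+\delta .
\]
\end{theorem}

\textbf{Remarks:} 4. The normalization is the natural one for kernels of large order. For example, let $\mu_0$ be the standard normal law, with distribution function $\Phi$, and let $K=\operatorname{sign}(x_1+\dots+x_m)$. Pinsker's inequality and a shift of the mean give $t^2/2\le mI(t)\le\Phi^{-1}((1+t)/2)^2/2$ for $0<t<1$ and all $m$.

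5. Here are explicit designs. Identify the indices with the polynomials $p$ of degree less than $d$ over a field with $q$ elements, where $d\ge2$. Choose $R\le q$ field elements $a$, and take the subsamples $\{p:p(a)=b\}$ for these $a$ and all $b$. Then $n=q^d$, $m=q^{d-1}$ and $M=Rn/m$. Distinct polynomials agree in fewer than $d$ points, so $\epsilon(\W)\le d/R$. Evaluations at two distinct points are independent, so $s(\W)=1/R$. Theorem \ref{thm:design} applies as soon as $R/d\to\infty$, however slowly.

6. A budget $M=O(n/m)$ is insufficient when $m\to\infty$. For the kernel of Remark 2 we have $mI(1/2)\ge m/4$, while (\ref{eq:parity}) bounds the middle term of Theorem \ref{thm:design} at $t=1$ by $(Mm/n)\ln2$ for every design.

7. If the subsamples are drawn independently and uniformly, Hoeffding's inequality gives $\Pr\{|U_\W-U|>\delta\}\le2e^{-M\delta^2/2}$. So for $Mm/n\to\infty$ the exponent of Theorem \ref{thm:complete} carries over to random designs at the scale $n/m$, with the probability taken over the design as well. In Theorem \ref{thm:design} one fixed design serves all kernels and distributions, and the hypothesis can be checked from the numbers $R_{kl}$.

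\section{Proofs}

Most of the work goes into Theorem \ref{thm:mgf}, where we must replace a Gibbs measure by a product measure. We first condition on a random union of subsamples, which leaves little dependence between pairs of subsamples. Under such a measure all but $O(N)$ coordinates can be replaced by independent copies. A typical subsample contains a bounded number of the remaining coordinates, and these are handled by a second conditioning. We also have to show that the coordinates fixed at the start can be resampled at little cost.

\subsection{Entropy and conditioning}

We use Pinsker's inequality in the form $|\nu(g)-\pi(g)|\le\|g\|_\infty\sqrt{2D(\nu\|\pi)}$. We also use the variational inequality $\nu(g)\le D(\nu\|\pi)+\ln\pi(e^g)$ and its consequence
\begin{equation}\label{eq:event}
\nu(E)\ln\frac1{\pi(E)}\le D(\nu\|\pi)+\ln2 .
\end{equation}
With $\varphi(x)=x\ln x-x+1$ we have $D(\nu\|\pi)=\pi(\varphi(d\nu/d\pi))$ and
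\begin{equation}\label{eq:phi}
(1-\sqrt x)^2\le\varphi(x),\qquad (x-1)^2\le2\max\{1,x\}\varphi(x).
\end{equation}

For a law $\nu$ of the sample write $D_A=D_A(\nu)=D(\nu_A\|\mu_A)$ and $D(\nu)=D_{[n]}$. Let
\[
\phi_k(A)=D_{A\cup\{k\}}-D_{A\setminus\{k\}} .
\]
This is the expected relative entropy, with respect to $\mu_k$, of the conditional law of $X_k$ given $\X^{A\setminus\{k\}}$. It is nonnegative, and by convexity it increases with $A$. The next lemma is standard. Its first part is a form of Shearer's inequality.

\begin{lemma}\label{lem:shearer}
Let $\mu$ be a product measure. Let $A_j\subseteq[n]$ and $c_j\ge0$ satisfy $\sum_{j:k\in A_j}c_j\le a$ for all $k$.

(i) $\sum_jc_jD_{A_j}(\nu)\le aD(\nu)$.

(ii) If $g_j$ is Hilbert space valued and depends only on $\x^{A_j}$, then $\Var_\mu(\sum_jc_jg_j)\le a\sum_jc_j\Var_\mu(g_j)$.
\end{lemma}

\begin{proof}
For (i) use $D_A=\sum_{k\in A}\phi_k(A\cap[k])\le\sum_{k\in A}\phi_k([k])$. For (ii) let $d_k$ denote the $k$-th martingale difference under $\mu$. Since $d_kg_j=0$ for $k\notin A_j$, Cauchy--Schwarz gives $\|\sum_jc_jd_kg_j\|^2\le a\sum_jc_j\|d_kg_j\|^2$. Integrate and sum over $k$.
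\end{proof}

It is convenient to allow weights. Until the end of Section \ref{sec:mgf} we fix $\lambda\ge1$, finitely many sets $S_i\subseteq[n]$ and weights $w_i>0$ with
\begin{equation}\label{eq:system}
\sum_{i\ni k}w_i\le1,\qquad\sum_{i\ni k,l}w_i\le\epsilon\quad(k\ne l),\qquad N=\sum_iw_i .
\end{equation}
Here $i\ni k$ abbreviates $k\in S_i$. All constants depend only on $\lambda$ and on the numerical parameters named in the statement at hand. In particular they do not depend on $\epsilon$.

A \emph{$\lambda$-sum} is a function $f=\sum_iw_if_i$, where $f_i$ depends only on $\x^{S_i}$ and $|f_i|\le\lambda$. A \emph{Gibbs measure} is a measure $\nu=e^f\mu/\mu(e^f)$ with $f$ a $\lambda$-sum. It satisfies
\[
D(\nu)\le\nu(f)-\mu(f)\le2\lambda N .
\]
Write $\rho_A=d\nu_A/d\mu_A$, $\rho_i=\rho_{S_i}$ and $\Lambda=e^{2\lambda}$. Changing one coordinate changes any $\rho_A$ by a factor of at most $\Lambda$. In particular the conditional density of one coordinate, given any set of others, lies in $[\Lambda^{-1},\Lambda]$.

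For $P\subseteq[n]$ define a random measure $\nu^P$ as follows. Draw $\X\sim\nu$, and take the product of $\mu_P$ with the conditional law of the other coordinates given $\X^P$. This is again a Gibbs measure, obtained by freezing the arguments of $f$ in $P$. For fixed $P$,
\begin{equation}\label{eq:cond}
\E\left[D_A(\nu^P)\right]=D_{A\cup P}-D_P,\qquad \E\left[\nu^P(g)\right]=\nu(\mu_Pg).
\end{equation}
Random sets $P$ will always be independent of $\X$.

The dependence between two subsamples is measured by
\[
\kappa_{ij}=\left(D_{S_i\cup S_j}+D_{S_i\cap S_j}-D_{S_i}-D_{S_j}\right)+D_{S_i\cap S_j},\qquad\kappa(\nu)=\sum_{i,j}w_iw_j\kappa_{ij}.
\]
The term in parentheses is the conditional mutual information of $\X^{S_i}$ and $\X^{S_j}$ given $\X^{S_i\cap S_j}$, so it is nonnegative.

\begin{lemma}\label{lem:pin}
For every Gibbs measure $\nu$ and $0<q\le1$ there is a random set $P$ with $\Pr\{k\in P\}\le q$ for all $k$ and $\E[\kappa(\nu^P)]\le6\lambda N/q$.
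\end{lemma}

\begin{proof}
Let $P_t$ be the Markov chain which starts at $\emptyset$ and jumps from $P$ to $P\cup S_j$ at rate $w_j$. Then $\Pr\{k\in P_t\}\le t$. Let
\[
G(t)=\E\sum_iw_i\left(D_{S_i\cup P_t}-D_{P_t}\right).
\]
By (\ref{eq:cond}) and Lemma \ref{lem:shearer}, $0\le G\le D(\nu)$. Hence $G'(t)\le D(\nu)/q$ for some $t\le q$. With $P=P_t$ we have
\[
G'(t)=\E\sum_{i,j}w_iw_j\left(D_{S_i\cup S_j\cup P}-D_{S_i\cup P}-D_{S_j\cup P}+D_P\right),
\]
and so, by (\ref{eq:cond}),
\[
\E\left[\kappa(\nu^P)\right]=G'(t)+2\,\E\sum_{i,j}w_iw_jD_{S_i\cap S_j}(\nu^P)\le\frac{D(\nu)}q+2D(\nu).
\]
In the last step Lemma \ref{lem:shearer} was applied to the sets $S_i\cap S_j$ with weights $w_iw_j$.
\end{proof}

If $\kappa_{ij}$ is small, the joint density of the two subsamples is close to $\rho_i\rho_j$. It will be important that the coefficient $\gamma$ in the next lemma can be made arbitrarily small.

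\begin{lemma}\label{lem:compare}
For $L\ge1$ and $\gamma>0$ there is a constant $c(\gamma,L)$ with the following property. Let $\nu$ be a Gibbs measure, and let $V$ and $Y$ be functions of $\x^{S_i\cup S_j}$ with $|V|\le Y\le1$ and $\rho_i\rho_j|V|\le L^2Y$. Then
\begin{align}
|\nu(V)-\mu(\rho_i\rho_jV)|&\le\gamma\kappa_{ij}+c(\gamma,L)\,\mu(Y^2),\label{eq:light}\\
|\nu(V)-\mu(\rho_i\rho_jV)|&\le11L^2\min\left\{1,\sqrt{\kappa_{ij}}\right\}.\label{eq:heavy}
\end{align}
\end{lemma}

\begin{proof}
Let $T=S_i\cap S_j$ and let $\pi$ be the probability measure with density $\rho_i\rho_j/\rho_T$ on the coordinates in $S_i\cup S_j$. Its marginal on $T$ is $\nu_T$, and $D(\nu_{S_i\cup S_j}\|\pi)=\kappa_{ij}-D_T$.

For $0<b\le1/4$ let $E=\{\rho_T<b\}$. By (\ref{eq:phi}), $\pi(E)\le b\mu(E)\le4bD_T$. Outside $E$ we have $|1/\rho_T-1|\le(2/b)|1-\sqrt{\rho_T}|$. Therefore
\begin{align*}
\pi(V^2)&\le4bD_T+\frac{L^2}b\mu(Y^2),\\
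|\pi(V)-\mu(\rho_i\rho_jV)|=|\pi(V(1-\rho_T))|&\le4bD_T+\frac{2L^2}b\sqrt{\mu(Y^2)D_T}.
\end{align*}
For $s>0$ and $|v|\le1$ we have $e^{sv}\le1+sv+e^sv^2$. The variational inequality, applied to $\pm sV$, thus gives
\[
|\nu(V)-\pi(V)|\le\frac{\kappa_{ij}+e^s\pi(V^2)}s .
\]
To obtain (\ref{eq:light}), choose $s$ large, then $b$ small, and apply the inequality of arithmetic and geometric means to the square root. If $\kappa_{ij}\le1$, then (\ref{eq:heavy}) follows with $b=1/4$ and Pinsker's bound $|\nu(V)-\pi(V)|\le\sqrt{2\kappa_{ij}}$. Otherwise use the trivial bound $1+L^2$.
\end{proof}

\subsection{Averages over the subsamples containing one index}

The following lemma is the main step. For a family of functions $v_{ik}$, indexed by $k\in S_i$, we always write $v_k=\sum_{i\ni k}w_iv_{ik}$, and similarly for other letters.

\begin{lemma}\label{lem:key}
For all $h,\delta>0$ there are $c$ and $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and let $\nu$ be a Gibbs measure with $\kappa(\nu)\le hN$. Then there is a set $J\subseteq[n]$ with $|J|\le cN$ such that
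\[
\sum_{k\notin J}\Var_\nu(v_k)\le\delta N
\]
for every family $(v_{ik})$ of the following kind: $v_{ik}$ takes values in a separable Hilbert space $H_k$, it depends only on $\x^{S_i\setminus\{k\}}$, and $\sum_{k\in S_i}\|v_{ik}\|^2\le1$ everywhere, for each $i$.
\end{lemma}

\begin{proof}
We use parameters $L>1$ and $\gamma,\tau,\eta>0$, to be chosen at the end.

\emph{Step 1: the set $J$.} Call $i$ \emph{ordinary} if $\sum_jw_j\kappa_{ij}\le L$. The other indices have total weight at most $hN/L$. For ordinary $i$, the set $\mathcal B_i=\{j:\kappa_{ij}>\eta^2\}$ has weight at most $L/\eta^2$. Say that $k\in S_i$ is \emph{bad for} the ordinary index $i$ if $\{j\in\mathcal B_i:j\ni k\}$ has weight more than $\eta$.

Let $r=\lceil2L/\eta^3\rceil$ and suppose that $\epsilon<\eta/(2r)$. If $r$ coordinates were bad for $i$, then Bonferroni's inequality and (\ref{eq:system}) would give $\mathcal B_i$ a weight of at least $r\eta-r^2\epsilon>L/\eta^2$. So fewer than $r$ coordinates are bad for $i$. Let $J$ be the set of those $k$ for which the indices $i$ with $k$ bad for $i$ have total weight more than $\eta$. Then $|J|\le rN/\eta$, and
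\begin{equation}\label{eq:offJ}
\sum_{\substack{i,j\ni k\\ i\text{ ordinary}}}w_iw_j\min\left\{1,\sqrt{\kappa_{ij}}\right\}\le3\eta\qquad\text{for }k\notin J .
\end{equation}
Indeed, the pairs with $j\notin\mathcal B_i$, the pairs with $k$ bad for $i$, and the remaining pairs each contribute at most $\eta$.

\emph{Step 2: centering and truncation.} By scaling we may assume that $\sum_k\|v_{ik}\|^2\le(1+\Lambda)^{-2}$. Let $\tilde\nu_i$ be the probability measure with $\mu$-density proportional to $\min\{\rho_i,L\}$, and let $\psi_{ik}(x_k)$ be the conditional mean of $v_{ik}$ given $x_k$ under $\tilde\nu_i$. This density also changes by a factor of at most $\Lambda$ with one coordinate, and $v_{ik}$ does not depend on $x_k$. Hence $\|\psi_{ik}\|^2\le\Lambda^2\tilde\nu_i(\|v_{ik}\|^2)$. The function
\[
y_{ik}=\|v_{ik}\|+\Lambda\,\tilde\nu_i\left(\|v_{ik}\|^2\right)^{1/2}
\]
depends only on $\x^{S_i\setminus\{k\}}$, dominates $\|v_{ik}-\psi_{ik}\|$, and satisfies $\sum_ky_{ik}^2\le1$. Set $\chi_i=\min\{1,L/\rho_i\}$ for ordinary $i$, set $\chi_i=0$ otherwise, and define
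\[
z_{ik}=\chi_i(v_{ik}-\psi_{ik}).
\]

Now $v_k$ does not depend on $x_k$, while $\psi_k$ depends only on $x_k$. Since $\nu\ge\Lambda^{-1}\nu_{[n]\setminus\{k\}}\otimes\mu_k$, it follows that $\Var_\nu(v_k)\le\Lambda\nu(\|v_k-\psi_k\|^2)$. By Cauchy--Schwarz,
\[
\sum_k\nu\left(\|v_k-\psi_k-z_k\|^2\right)\le\sum_iw_i\,\nu\{\chi_i<1\}\le\left(\frac hL+\frac{2\lambda+1}{\ln L}\right)N .
\]
Here we used $\mu\{\rho_i>L\}\le1/L$, (\ref{eq:event}) and Lemma \ref{lem:shearer}. Thus
\begin{equation}\label{eq:reduce}
\sum_{k\notin J}\Var_\nu(v_k)\le2\Lambda\sum_{k\notin J}\nu\left(\|z_k\|^2\right)+2\Lambda\left(\frac hL+\frac{2\lambda+1}{\ln L}\right)N .
\end{equation}

\emph{Step 3: the product densities.} Let $a_k=\sum_{i\ni k}w_i\mu(y_{ik}^2)$, so that $\sum_ka_k\le N$. Under $\mu$ the function $\rho_iz_{ik}$ has conditional mean zero given $x_k$, and its norm is at most $Ly_{ik}$. Apply Lemma \ref{lem:shearer}(ii) conditionally on $x_k$, with the sets $S_i\setminus\{k\}$ for $i\ni k$ and with $a=\epsilon$. This gives
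\begin{equation}\label{eq:reference}
\sum_{i,j\ni k}w_iw_j\,\mu\left(\rho_i\rho_j\langle z_{ik},z_{jk}\rangle\right)=\mu\Big(\Big\|\sum_{i\ni k}w_i\rho_iz_{ik}\Big\|^2\Big)\le\epsilon L^2a_k .
\end{equation}
It remains to compare the left side with $\nu(\|z_k\|^2)$.

\emph{Step 4: coordinates with small $a_k$.} Let $A=\{k:a_k\le\tau\}$ and
\[
V_{ij}=\sum_{k\in A\cap S_i\cap S_j}\langle z_{ik},z_{jk}\rangle,\qquad Y_{ij}=\sum_{k\in A\cap S_i\cap S_j}y_{ik}y_{jk}.
\]
These functions satisfy the assumptions of Lemma \ref{lem:compare}. We have
\[
\sum_{i,j}w_iw_jY_{ij}^2=\sum_{k\in A}\Big(\sum_{i\ni k}w_iy_{ik}^2\Big)^2+\sum_{\substack{k,l\in A\\k\ne l}}\Big(\sum_{i\ni k,l}w_iy_{ik}y_{il}\Big)^2 .
\]
By Lemma \ref{lem:shearer}(ii) the $k$-th term of the first sum has $\mu$-mean at most $a_k^2+\epsilon a_k$. By Cauchy--Schwarz the second sum is at most $\epsilon\sum_iw_i(\sum_ky_{ik}^2)^2\le\epsilon N$. So $\sum_{i,j}w_iw_j\mu(Y_{ij}^2)\le(\tau+2\epsilon)N$. From (\ref{eq:light}) and (\ref{eq:reference}),
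\[
\sum_{k\in A}\nu\left(\|z_k\|^2\right)=\sum_{i,j}w_iw_j\nu(V_{ij})\le\left(\epsilon L^2+\gamma h+c(\gamma,L)(\tau+2\epsilon)\right)N .
\]

\emph{Step 5: the other coordinates.} At most $N/\tau$ coordinates lie outside $A$. For each of them apply (\ref{eq:heavy}) with $V=\langle z_{ik},z_{jk}\rangle$ and $Y=1$. Together with (\ref{eq:offJ}) and (\ref{eq:reference}) this gives
\[
\sum_{k\notin A\cup J}\nu\left(\|z_k\|^2\right)\le\left(\epsilon L^2+33L^2\eta/\tau\right)N .
\]
Substitute the last two bounds in (\ref{eq:reduce}). Choose $L$ large, and then $\gamma$, $\tau$, $\eta$ and $\epsilon_0$ small, in this order. The lemma follows with $c=r/\eta$.
\end{proof}

We apply this to martingale differences. A family of bounded real functions $u_{ik}$, $k\in S_i$, is \emph{adapted of size $B$} if it has two properties. First, for some ordering of $[n]$, each $u_{ik}$ depends only on $x_k$ and on the coordinates in $S_i$ which precede $k$. Second, $\sum_{k\in S_i}\mu_ku_{ik}^2\le B$ everywhere, for each $i$. We write $\nu^{(k)}=\nu_{[n]\setminus\{k\}}\otimes\nu_{\{k\}}$.

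\begin{lemma}\label{lem:adapted}
Let $\nu$ be a Gibbs measure, let $(u_{ik})$ be adapted of size $B$, and set $b=\sqrt{4\lambda\Lambda B}$.

(i) If $J$ satisfies the conclusion of Lemma \ref{lem:key}, then $\sum_{k\notin J}|\nu(u_k)-\nu^{(k)}(u_k)|\le b\sqrt\delta\,N$.

(ii) If $\mu_ku_k=0$ for all $k$, then for every $Q\subseteq[n]$
\[
\sum_k|\nu(u_k)|\le bN\qquad\text{and}\qquad\sum_{k\in Q}|\nu^{(k)}(u_k)|\le\Big(2\Lambda BN\sum_{k\in Q}D_{\{k\}}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Regard $u_{ik}$ as a function $v_{ik}$ of $\x^{S_i\setminus\{k\}}$ with values in $L^2(\mu_k)$. Then $\sum_k\|v_{ik}\|^2\le B$ and $\sum_k\|v_k\|^2\le BN$. Let $r_k\in L^2(\mu_k)$ be the conditional density of $X_k$ given its predecessors under $\nu$. By (\ref{eq:phi}) and the chain rule,
\[
\sum_k\nu\left(\|r_k-1\|^2\right)\le2\Lambda D(\nu)\le4\lambda\Lambda N,\qquad\|\rho_{\{k\}}-1\|^2\le2\Lambda D_{\{k\}}.
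\]
We have $\nu(u_k)=\nu(\langle v_k,r_k\rangle)$, $\nu^{(k)}(u_k)=\langle\nu(v_k),\rho_{\{k\}}\rangle$ and $\nu(r_k)=\rho_{\{k\}}$. Hence
\[
\nu(u_k)-\nu^{(k)}(u_k)=\nu\left(\langle v_k-\nu(v_k),r_k-1\rangle\right),
\]
and (i) follows from Cauchy--Schwarz. In (ii) we have $\langle v_k,1\rangle=0$, so we may subtract $1$ from $r_k$ and from $\rho_{\{k\}}$ and apply Cauchy--Schwarz again.
\end{proof}

\begin{lemma}\label{lem:stop}
For every $\delta>0$ there is $B$ with the following property. Let $\nu$ be a Gibbs measure, let $\xi$ be either $\mu$ or the product of the one-dimensional marginals of $\nu$, let $g$ be a $\lambda$-sum, and let $Q\subseteq[n]$. Then there is an adapted family of size $B$ with $|u_k|\le2\lambda$, $\xi_ku_k=0$ and
\[
\Big|\nu(g)-\nu(\xi_Qg)-\sum_{k\in Q}\nu(u_k)\Big|\le\delta N .
\]
\end{lemma}

\begin{proof}
In both cases $D(\nu\|\xi)\le2\lambda N$ and $\mu_k\le\Lambda\xi_k$. Choose an ordering $\preceq$ in which $Q$ comes last. Let $d_{ik}$ be the martingale differences of $g_i$ under $\xi$, so that $g_i-\xi_Qg_i=\sum_{k\in Q}d_{ik}$. Define
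\[
u_{ik}=d_{ik}\,1\Big\{\sum_{l\preceq k}\xi_ld_{il}^2\le B/\Lambda\Big\}.
\]
The indicator depends only on the predecessors of $k$ in $S_i$. So the family is adapted of size $B$, $|u_k|\le2\lambda$ and $\xi_ku_k=0$.

At every point, $\sum_{k\in Q}(d_{ik}-u_{ik})$ is a sum of consecutive martingale differences of $g_i$, so it is at most $2\lambda$ in absolute value. It vanishes outside $E_i=\{\sum_l\xi_ld_{il}^2>B/\Lambda\}$. This event depends only on $\x^{S_i}$, and $\xi(E_i)\le\Lambda\lambda^2/B$ by Markov's inequality. By (\ref{eq:event}) and Lemma \ref{lem:shearer}, with $\xi$ in place of $\mu$,
\[
\sum_iw_i\nu(E_i)\le\frac{(2\lambda+1)N}{\ln\left(B/(\Lambda\lambda^2)\right)}.
\]
Now choose $B$ large.
\end{proof}

\subsection{The moment generating function}\label{sec:mgf}

First we show that a sparse random set of coordinates can be resampled at little cost, although a single subsample may contain very many of these coordinates.

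\begin{lemma}\label{lem:noise}
For every $\delta>0$ there are $q\in(0,1)$ and $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, let $\nu$ be a Gibbs measure and $g$ a $\lambda$-sum, and let $Q$ be any random set with $\Pr\{k\in Q\}\le q$ for all $k$. Then
\[
\E\left|\nu(g)-\nu(\mu_Qg)\right|\le\delta N .
\]
\end{lemma}

\begin{proof}
For each value of $Q$ take the family $(u_{ik})$ of Lemma \ref{lem:stop}, with $\xi=\mu$ and accuracy $\delta/2$. This fixes $B$ and $b=\sqrt{4\lambda\Lambda B}$. It suffices to show that $\E\sum_{k\in Q}|\nu(u_k)|\le\delta N/2$.

Let $P$ be given by Lemma \ref{lem:pin} with parameter $1/2$, and take $P$ and $\X\sim\nu$ independent of $Q$. For $k\in Q\setminus P$ let $u'_{ik}$ be $u_{ik}$ with the arguments in $P$ frozen at $\X^P$. For other $k$ let $u'_{ik}=0$. This family is adapted of size $B$, and $\mu_ku'_k=0$. For fixed $P$ and $Q$ and $k\in Q\setminus P$, the mean of $\nu^P(u'_k)$ is $\nu(u_k)$. Since $\Pr\{k\notin P\}\ge1/2$,
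\[
\E\sum_{k\in Q}|\nu(u_k)|\le2\,\E\sum_{k\in Q}\left|\nu^P(u'_k)\right| .
\]

Let $h,\delta'>0$. The event $\kappa(\nu^P)>hN$ has probability at most $12\lambda/h$. On this event the last sum is at most $bN$, by Lemma \ref{lem:adapted}(ii). Otherwise let $J$ and $c$ be given by Lemma \ref{lem:key} for $\nu^P$, with parameters $h$ and $\delta'$. By Lemma \ref{lem:adapted},
\[
\sum_{k\in Q}\left|\nu^P(u'_k)\right|\le2\lambda|J\cap Q|+b\sqrt{\delta'}\,N+\Big(2\Lambda BN\sum_{k\in Q}D_{\{k\}}(\nu^P)\Big)^{1/2}.
\]
Neither $J$ nor $\nu^P$ depends on $Q$, and $\sum_kD_{\{k\}}(\nu^P)\le2\lambda N$. Taking the expectation over $Q$ first, we find
\[
\E\sum_{k\in Q}|\nu(u_k)|\le2\left(\frac{12\lambda b}h+b\sqrt{\delta'}+2\lambda cq+b\sqrt q\right)N .
\]
Choose $h$ large and $\delta'$ small, which fixes $c$ and $\epsilon_0$. Then choose $q$ small.
\end{proof}

Next we construct the product measure. Write
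\[
\mathcal M(g)=\sup_{\xi\ \mathrm{product}}\left(\xi(g)-D(\xi)\right).
\]
The second half of the following proof rests on the fact that a sparse random set contains many members of a spread-out family of small sets. Katz and Trevisan \cite{kt} used this fact in the study of locally decodable codes.

\begin{lemma}\label{lem:product}
For all $h,\delta>0$ there is $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, $\nu$ is a Gibbs measure with $\kappa(\nu)\le hN$, and $g$ is a $\lambda$-sum, then
\[
\nu(g)-D(\nu)\le\mathcal M(g)+\delta N .
\]
\end{lemma}

\begin{proof}
Let $\xi$ be the product of the marginals of $\nu$. Take $B$ from Lemma \ref{lem:stop} with accuracy $\delta/4$, and let $b=\sqrt{4\lambda\Lambda B}$. Take $J$, with $|J|\le cN$, from Lemma \ref{lem:key} with accuracy $(\delta/4b)^2$. Apply Lemma \ref{lem:stop} with $Q=[n]\setminus J$. Since $\xi_ku_k=0$ we have $\nu^{(k)}(u_k)=0$. So by Lemma \ref{lem:adapted}(i), the function $g'=\xi_Qg$ satisfies
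\begin{equation}\label{eq:toJ}
|\nu(g)-\nu(g')|\le\delta N/2 .
\end{equation}
It is a $\lambda$-sum whose $i$-th term depends only on the coordinates in $A_i=S_i\cap J$. Fix $r\ge1$ and call $i$ \emph{short} if $|A_i|\le r$. Since $\sum_iw_i|A_i|\le|J|$, the other indices have total weight at most $cN/r$.

Let $P$ contain each element of $J$ independently with probability $p$. Let $\zeta$ be the random product measure whose $k$-th factor is $\nu^P_{\{k\}}$ for $k\in J$ and $\xi_k$ for $k\notin J$. Then $\zeta(g)=\zeta(g')$. By (\ref{eq:cond}) and Lemma \ref{lem:shearer},
\begin{equation}\label{eq:zeta}
\E[D(\zeta)]\le D_J+\sum_{k\notin J}D_{\{k\}}\le D(\nu),\qquad\left|\E[\nu^P(g')]-\nu(g')\right|\le2\lambda\,\E|P|\le2\lambda pcN .
\end{equation}

It remains to compare $\nu^P$ and $\zeta$ on the short sets. Let $e_i=\E[D(\nu^P_{A_i}\|\zeta_{A_i})]$. By (\ref{eq:cond}), the chain rule and the monotonicity of $\phi_k$,
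\[
e_i=\E\Big[D_{A_i\cup P}-D_P-\sum_{k\in A_i\setminus P}\phi_k(P)\Big]\le\sum_{k\in A_i}\E\left[\phi_k(P\cup A_i)-\phi_k(P)\right].
\]
The value $\phi_k(P)$ does not depend on whether $k\in P$. So the $k$-th term on the right equals $\E[(\ell_{ik}-1)\phi_k(P)]$, where
\[
\ell_{ik}=\prod_{l\in A_i\setminus\{k\}}\frac{1\{l\in P\}}p .
\]
For short $i$ this variable has mean $1$ and variance at most $p^{-r}$. By Lemma \ref{lem:shearer}(ii), applied to the independent indicators, the sum of $w_i\ell_{ik}$ over the short $i\ni k$ has variance at most $\epsilon p^{-r}$. Also $0\le\phi_k\le2\lambda$. Summing over $k\in J$ we get
\[
\sum_{i\text{ short}}w_ie_i\le2\lambda cN\sqrt{\epsilon p^{-r}} .
\]
By Pinsker's inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:short}
\E\left|\nu^P(g')-\zeta(g')\right|\le\left(\frac{2\lambda c}r+\lambda\left(4\lambda c\sqrt{\epsilon p^{-r}}\right)^{1/2}\right)N .
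\end{equation}
Choose $r$ large and $p$ small, and then $\epsilon_0$ small. From (\ref{eq:toJ}), (\ref{eq:zeta}) and (\ref{eq:short}) we obtain
\[
\mathcal M(g)\ge\E[\zeta(g)-D(\zeta)]\ge\nu(g)-D(\nu)-\delta N .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:weighted}
For $\lambda\ge1$ and $\delta>0$ there is $\epsilon_0>0$ such that, if (\ref{eq:system}) holds with $\epsilon\le\epsilon_0$, every $\lambda$-sum $f$ satisfies
\[
\mathcal M(f)\le\ln\mu(e^f)\le\mathcal M(f)+\delta N .
\]
\end{theorem}

\begin{proof}
The first inequality is the variational inequality. For the second let $\nu$ be the Gibbs measure of $f$, so that $\ln\mu(e^f)=\nu(f)-D(\nu)$. Take $q$ from Lemma \ref{lem:noise} with accuracy $\delta/3$, and let $Q$ be the random set of Lemma \ref{lem:pin} with this parameter. By (\ref{eq:cond}) and Lemma \ref{lem:noise},
\[
\nu(f)-D(\nu)\le\E\left[\nu^Q(f)-D(\nu^Q)\right]+\delta N/3 .
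\]
Let $h=36\lambda^2/(q\delta)$. If $\kappa(\nu^Q)\le hN$ and $\epsilon_0$ is small, Lemma \ref{lem:product} bounds the term in brackets by $\mathcal M(f)+\delta N/3$. The opposite event has probability at most $\delta/(6\lambda)$. On it the term is at most $\lambda N\le\mathcal M(f)+2\lambda N$.
\end{proof}

Theorem \ref{thm:mgf} is the case $S_i=W_i$, $w_i=1/R$ and $f_i=\beta K_i$.

\subsection{Tail probabilities}

A direct application of Chernoff's method would give only the convex envelope of $I_\W$. We avoid this loss by noting that the square of $U_\W$ is a statistic of the same kind.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\xi$ be a product measure with $\xi(U_\W)\ge t+\delta$. By Lemma \ref{lem:shearer}(ii), $\Var_\xi(U_\W)\le1/N$, so $\xi\{U_\W\ge t\}\ge1-1/(N\delta^2)$. For $N\delta^2>1$, inequality (\ref{eq:event}) gives
\begin{equation}\label{eq:lower}
-\ln\Pr\{U_\W\ge t\}\le\frac{D(\xi\|\mu)+\ln2}{1-1/(N\delta^2)} .
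\end{equation}
Since $1/N\le\epsilon_0$, this proves the second inequality.

For the first we may assume that $|t|\le1$. Let $\beta=h/\delta^2$ and $s\in[t,1]$. Then
\[
f=-\beta N(U_\W-s)^2=\sum_{i,j}\frac1{2NR^2}\Big(-2\beta(K_i-s)(K_j-s)\Big).
\]
Give the set $W_i\cup W_j$ the weight $1/(2NR^2)$. The total weight is $N/2$. One coordinate lies in sets of total weight at most $1$. Two distinct coordinates $k,l$ lie in sets of total weight at most $R_{kl}/R+1/N\le\epsilon(\W)$. So Theorem \ref{thm:weighted} applies with $\lambda=\max\{1,8\beta\}$.

A product measure $\xi$ either has $\xi(U_\W)<t-\delta$, and then $\xi(f)\le-hN$ by Jensen's inequality, or it has $D(\xi)\ge NI_\W(t-\delta)$. Hence $\mathcal M(f)\le-N\min\{h,I_\W(t-\delta)\}$. With $\eta^2=\delta/(3\beta)$ and $\epsilon_0$ small,
\[
\Pr\{|U_\W-s|\le\eta\}\le e^{\delta N/3}\mu(e^f)\le\exp\left(-N\min\{h,I_\W(t-\delta)\}+2\delta N/3\right).
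\]
At most $1+2/\eta$ such events cover $\{U_\W\ge t\}$, and $1+2/\eta\le e^{\delta N/3}$ if $\epsilon_0$ is small.
\end{proof}

\subsection{Complete U-statistics}

The proof combines the entropic approach to finite de Finetti theorems (see \cite{rt,bgk}) with the stability of subsample averages, due to Soloff, Barber and Willett \cite{sbw}. We include the short proof of the latter.

\begin{lemma}\label{lem:stable}
Fix $n>m$ data points and delete one of them uniformly at random. The resulting change of the complete U-statistic has mean zero and variance at most $m/((n-1)(n-m))$.
\end{lemma}

\begin{proof}
Let $W$ be a uniform $m$-element set and $c_k=\operatorname{Cov}(K(\x^W),1\{k\in W\})$. Deleting $k$ changes the statistic by $-nc_k/(n-m)$, and $\sum_kc_k=0$. The covariance matrix of the indicators has norm $m(n-m)/(n(n-1))$. Since $\Var(K(\x^W))\le1$, this number also bounds $\sum_kc_k^2$.
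\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
The second inequality is (\ref{eq:lower}) with identical factors, $N=n/m$ and $\delta^2=m/(\alpha n)$.

For the first let $\nu$ be the law of $\X$ conditioned on $U\ge t$. All expectations below refer to $\nu$. This measure is exchangeable and $D(\nu)=u$. Let $\xi^{(j)}$ be the conditional law of $X_{j+1}$ given $\X^{[j]}$, and let $a_j=\E[D(\xi^{(j)}\|\mu_0)]$ for $0\le j<n$. The $a_j$ increase and sum to $u$, so $a_j\le u/(n-j)$.

Consider the conditional law of $(X_{j+1},\dots,X_{j+m})$ given $\X^{[j]}$. Its expected relative entropy with respect to $(\xi^{(j)})^m$ is
\[
e_j=\sum_{i=0}^{m-1}(a_{j+i}-a_j).
\]
Let $s=\lfloor\alpha n\rfloor+1$. Since $s+m-2\le n/2$, telescoping gives
\[
\sum_{j=0}^{s-1}e_j\le\sum_{i=0}^{m-1}i\,a_{s+i-1}\le\frac{m^2u}n .
\]
So we can fix $j\le\alpha n$ with $e_j\le m^2u/(\alpha n^2)$.

Let $U'$ be the complete statistic of $X_{j+1},\dots,X_n$. By exchangeability, $U'-U$ has the law of the change caused by $j$ successive random deletions. These changes are martingale differences, so Lemma \ref{lem:stable} gives
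\[
\E\left[(U'-U)^2\right]\le\frac{\alpha nm}{(3n/4)(n/2)}\le\frac{3\alpha m}n .
\]
By exchangeability and Pinsker's inequality, $\E[U'|\X^{[j]}]-\theta(\xi^{(j)})$ has $L^2$-norm at most $\sqrt{2e_j}$. Since $U\ge t$ almost surely,
\[
\left\|\left(t-\theta(\xi^{(j)})\right)_+\right\|_2\le\sqrt\alpha\,\Delta,\qquad\text{where }\Delta=\sqrt{\frac{3m}n}+\frac{m\sqrt{2u}}{\alpha n}.
\]
So $\theta(\xi^{(j)})\ge t-\Delta$ with probability at least $1-\alpha$, and therefore
\[
(1-\alpha)I(t-\Delta)\le a_j\le\frac u{(1-\alpha)n}.\qedhere
\]
\end{proof}

\subsection{Regular designs}

We have to show that product measures with unequal factors bring no advantage. The reason is that a symmetric kernel of large order sees only the average of the factors. The next lemma is an elementary case of the approximate independence of permutation mixtures studied by Han and Niles-Weed \cite{hnw}. Norms and inner products are those of $L^2(\mu_0)$.

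\begin{lemma}\label{lem:sym}
For all $B,\delta>0$ there is $\eta>0$ with the following property. Let $m\ge1/\eta$, and let $\zeta,\zeta_1,\dots,\zeta_m$ be probability measures with $\mu_0$-densities $1+g,1+g_1,\dots,1+g_m$. Put $\bar g=m^{-1}\sum_kg_k$. If $\sum_k\|g_k\|^2\le B$ and $m\|\bar g-g\|^2\le\eta$, then every symmetric $K$ with values in $[-1,1]$ satisfies
\[
\left|(\zeta_1\otimes\dots\otimes\zeta_m)(K)-\theta(\zeta)\right|\le\delta .
\]
\end{lemma}

\begin{proof}
Let $F$ be the average of $\prod_k(1+g_{\sigma(k)}(x_k))$ over all permutations $\sigma$, and let $G=\prod_k(1+g(x_k))$. By the symmetry of $K$ it suffices to show that $\mu_0^m((F-G)^2)\to0$ as $\eta\to0$, uniformly for fixed $B$.

Let $a=m\|\bar g\|^2\le B$. Both $m\|g\|^2$ and $\sum_k\langle g_k,g\rangle$ are $a+o(1)$, and $\sum_k\langle g_k,g\rangle^2\le B\|g\|^2=o(1)$. Hence
\[
\mu_0^m(G^2)\le e^a+o(1),\qquad\mu_0^m(FG)=\prod_k\left(1+\langle g_k,g\rangle\right)=e^a+o(1).
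\]
For a uniform permutation $\sigma$ let $Z=\sum_k\langle g_k,g_{\sigma(k)}\rangle$. Then $|Z|\le B$ and $\E[Z]=a$. The variance formula for permutation sums \cite{hoeffding51} gives
\[
\Var(Z)\le\frac1{m-1}\sum_{k,l}\langle g_k,g_l\rangle^2\le\frac{B^2}{m-1}.
\]
Since all $1+\langle g_k,g_l\rangle$ are nonnegative,
\[
\mu_0^m(F^2)=\E\prod_k\left(1+\langle g_k,g_{\sigma(k)}\rangle\right)\le\E[e^Z]=e^a+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
We have $N=n/m$, and taking identical factors shows that $I_\W\le mI$. By Theorem \ref{thm:main} it suffices to prove, for arbitrary $h,\delta>0$ and small $\epsilon_0$, that
\[
\min\{h,mI(t-\delta)\}\le I_\W(t)\qquad\text{for all }t.
\]
So let $\xi$ be a product measure with $D(\xi\|\mu)\le hN$, and let $\bar\xi=n^{-1}\sum_k\xi_k$. By convexity $mD(\bar\xi\|\mu_0)\le D(\xi\|\mu)/N$. We must show that $|\xi(U_\W)-\theta(\bar\xi)|\le\delta$.

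We first truncate. Let $r_k$ be the density of $\xi_k$, let $L>e$, and set $p_k=\xi_k\{r_k>L\}$. Let $\zeta_k$ have density
\[
1+g_k=r_k1\{r_k\le L\}+p_k ,
\]
and let $\zeta=n^{-1}\sum_k\zeta_k$, with density $1+g$. For $x>L$ we have $\varphi(x)\ge x(\ln L-1)$, so $\sum_kp_k\le hN/(\ln L-1)$. The measures $\xi_k$ and $\zeta_k$ can be coupled so that they differ with probability at most $p_k$. By regularity, replacing every $\xi_k$ by $\zeta_k$ therefore changes each of $\xi(U_\W)$ and $\theta(\bar\xi)$ by at most $2h/(\ln L-1)$. Choose $L$ to make this at most $\delta/4$.

Since $\varphi\ge1$ on $(L,\infty)$, (\ref{eq:phi}) gives
\[
\|g_k\|^2\le\left\|r_k1\{r_k\le L\}-1\right\|^2\le2LD(\xi_k\|\mu_0).
\]
Let $\bar g_i=m^{-1}\sum_{k\in W_i}g_k$. By regularity and the definition of $s(\W)$,
\begin{gather*}
\frac1M\sum_i\sum_{k\in W_i}\|g_k\|^2=\frac1N\sum_k\|g_k\|^2\le2Lh,\\
\frac1M\sum_im\|\bar g_i-g\|^2=\frac1{Mm}\sum_{k,l}R_{kl}\langle g_k-g,g_l-g\rangle\le2Lh\,s(\W).
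\end{gather*}
Let $B=32Lh/\delta$ and take $\eta$ from Lemma \ref{lem:sym} with accuracy $\delta/4$. If $\epsilon_0$ is small, Markov's inequality shows that the lemma applies to $\zeta$ and $(\zeta_k)_{k\in W_i}$ for all but a fraction $\delta/8$ of the subsamples. Hence
\[
\left|(\zeta_1\otimes\dots\otimes\zeta_n)(U_\W)-\theta(\zeta)\right|\le\delta/2 ,
\]
which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{arcones} M. A. Arcones. A Bernstein-type inequality for U-statistics and U-processes. \emph{Statistics \& Probability Letters}, 22, 1995.

\bibitem{austin} T. Austin. The structure of low-complexity Gibbs measures on product spaces. \emph{Annals of Probability}, 47, 2019.

\bibitem{bahadur} R. R. Bahadur. On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a}, 22, 1960.

\bibitem{bm} A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. \emph{Probability Theory and Related Fields}, 168, 2017.

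\bibitem{bgk} M. Berta, L. Gavalakis and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. Preprint, 2023.

\bibitem{bdm} S. Bhattacharya, N. Deb and S. Mukherjee. LDP for inhomogeneous U-statistics. \emph{Annals of Applied Probability}, 34, 2024.

\bibitem{blom} G. Blom. Some properties of incomplete U-statistics. \emph{Biometrika}, 63, 1976.

\bibitem{cd} S. Chatterjee and A. Dembo. Nonlinear large deviations. \emph{Advances in Mathematics}, 299, 2016.

\bibitem{el} P. Eichelsbacher and M. L\"owe. A large deviation principle for $m$-variate von Mises-statistics and U-statistics. \emph{Journal of Theoretical Probability}, 8, 1995.

\bibitem{es} P. Eichelsbacher and U. Schmock. Large deviations of U-empirical measures in strong topologies and applications. \emph{Annales de l'Institut Henri Poincar\'e (B)}, 38, 2002.

\bibitem{eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geometric and Functional Analysis}, 28, 2018.

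\bibitem{finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20, 1992.

\bibitem{glss} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47, 2015.

\bibitem{hnw} Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

\bibitem{hoeffding51} W. Hoeffding. A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics}, 22, 1951.

\bibitem{hoeffding63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{jkr} V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In \emph{Proceedings of STOC}, 2019.

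\bibitem{kt} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{Proceedings of STOC}, 2000.

\bibitem{ke} Z. T. Ke. Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048, 2026.

\bibitem{maurer} A. Maurer. Exponential finite sample bounds for incomplete U-statistics. arXiv:2207.03136, 2022.

\bibitem{miglioli} C. Miglioli and J. Awan. Incomplete U-statistics of equireplicate designs: Berry--Esseen bound and efficient construction. arXiv:2510.20755, 2025.

\bibitem{minsker} S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. \emph{Mathematical Statistics and Learning}, 7, 2024.

\bibitem{minskeryao} S. Minsker and S. Yao. Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056, 2026.

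\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.

\bibitem{rt} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proceedings of SODA}, 2012.

\bibitem{sbw} J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research}, 25, 2024.

\end{thebibliography}

\end{document}
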